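\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the strong converses for quantum channels driven by Kolmogorov noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study finite-dimensional quantum channels with memory in which a stationary classical process, with a finite alphabet and independent of the input, selects the channel at each use. We prove the strong converse for both the classical and the quantum capacity whenever this process is a Kolmogorov process, that is, whenever its remote past is trivial. The inputs may be entangled across all uses, and no rate of mixing is assumed. The proof is a reduction to the recently established memoryless theorem. It rests on a replacement inequality for the von Neumann entropy and on an approximate chain rule for the conditional R\'enyi entropy. We then show that the hypothesis cannot be relaxed to mixing of all orders. We construct a qubit erasure channel whose erasures are mixing of all orders and whose quantum capacity is zero, but which, for infinitely many block lengths, carries $1/20$ qubit per use with fidelity at least $1/4-o(1)$.
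\end{abstract}

\maketitle

\section{Introduction}

The capacity of a channel separates the rates at which the error can be made to vanish from those at which it cannot \cite{shannon}. A strong converse adds that nothing is gained by tolerating a large error: above the capacity, the fidelity of every code tends to zero.

For classical memoryless channels, Wolfowitz derived the strong converse from Chebyshev's inequality \cite{wolfowitz}, and Arimoto derived it from Gallager's exponent \cite{arimoto}. Winter \cite{winter99} and Ogawa and Nagaoka \cite{on} treated classical messages sent over a quantum channel with unentangled inputs.

Sharma and Warsi \cite{sw} put the two classical methods into a common quantum framework and applied it to quantum information. They gave sufficient conditions for a strong converse and proved one for the erasure channel with maximally entangled inputs. Morgan and Winter obtained a ``pretty strong'' converse for degradable channels \cite{mw}. The memoryless problem was settled in 2026, first for degradable and antidegradable channels by Kondra et al.\ \cite{kondra}, and then for all finite-dimensional channels by Cheng and Tomamichel \cite{ct} and by Beigi and Tomamichel \cite{bt}.

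This leaves the question of which property of the noise is responsible for the strong converse. Some property is needed. Sharma and Warsi point to the example of Dorlas and Morgan \cite{dm11}, in which the noise is periodic and the strong converse fails for the product-state capacity. On the other hand, little seems to be needed in their own example. Their hockey-stick calculation for the erasure channel, like Wolfowitz's argument, requires only a law of large numbers.

Coding theorems are known for several classes of quantum channels with memory \cite{kw,dd,bb}. The closest strong converse is again due to Dorlas and Morgan, for the product-state classical capacity under ergodic Markov noise \cite{dm16}.

We consider a finite family of channels, one of which is selected at each use by a stationary classical process. Such processes are commonly graded by the hierarchy
\[
\text{Bernoulli}\Rightarrow\text{Kolmogorov}\Rightarrow\text{mixing of all orders}\Rightarrow\text{weakly mixing}\Rightarrow\text{ergodic},
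\]
where a Bernoulli process is a stationary coding of an i.i.d.\ process. We find the place of the strong converse for quantum information in this hierarchy.

For every Kolmogorov process and every finite family of finite-dimensional channels, the strong converse holds for classical and for quantum information, with arbitrary inputs (Theorems \ref{thm-c} and \ref{thm-q}). One step further down it can fail for quantum information, and it does so on the qubit erasure channel (Theorem \ref{thm-e}). In particular, no law of large numbers for the erasures can extend the erasure result of Ref.\ \cite{sw} to all codes.

The main difficulty is that there are Kolmogorov processes which are not Bernoulli \cite{ornstein,kalikow}. Such a process cannot be coupled to independent blocks so that the two differ in an arbitrarily small fraction of places, and it does not have the blowing-up property \cite{ms,shields}. We show that entropies of channel outputs are nevertheless unable to tell it apart from independent blocks. The reason is strong subadditivity, which forces an entropy to be nearly additive over sub-blocks at some length scale. A second inequality carries this conclusion from the von Neumann entropy to the R\'enyi entropy, where the memoryless theorem of Ref.\ \cite{ct} applies.

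Several ingredients come from earlier work. Replacing one block at a time is the telescoping argument of Leung and Smith \cite{ls}. Conditioning on a few random subsystems is used in Refs.\ \cite{rt,bh}. The hypothesis of Lemma \ref{lem-replace}, closeness in block statistics and in entropy, is modelled on Ornstein's finitely determined property \cite{shields}, and we use the Kolmogorov property through the entropy of well-separated blocks, as in Ref.\ \cite{rw}. Tilted states like those of Lemma \ref{lem-chain} occur in entropy accumulation \cite{dfr} and in Ref.\ \cite{ct}.

We do not treat entangled environments or noise that depends on earlier inputs, and we give no rate for the decay of the fidelity. We also do not claim that the strong converse fails for every process outside the Kolmogorov class.

The paper is arranged as follows. Section \ref{sec-tools} describes the model, states the entropy inequalities, and derives one converse that serves both tasks. Section \ref{sec-c} applies it to classical information. Section \ref{sec-q} applies it to quantum information and presents the erasure channel. The longer proofs are in the Appendix.

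Logarithms are natural and all quantum systems are finite dimensional. The dimension of $A$ is $|A|$, and $\pi$ is the maximally mixed state. We write $H(B|Z)$ for the conditional entropy, $I(R;Y|B)$ for the conditional mutual information, and $I(R\rangle B)=-H(R|B)$ for the coherent information. The Schatten norms are $\|\cdot\|_p$, and ``distance'' without qualification means half the trace norm of the difference. Identity factors are often omitted. We use the continuity bound \cite{winter16} for two states at distance at most $\eps\le1$,
\begin{equation}\label{afw}
|H(B|Z)_\rho-H(B|Z)_{\rho'}|\le 2\eps\log|B|+(1+\eps)\,h_2\Big(\frac{\eps}{1+\eps}\Big),
\end{equation}
where $h_2$ is the binary entropy. The last term is at most $2\log2$.

\section{Noise processes and entropies}\label{sec-tools}

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process with a finite alphabet $\cX$, and let $\mu_n$ be the law of $(X_1,\dots,X_n)$. Let $\cN_x^{A\to B}$, $x\in\cX$, be quantum channels. The channel for $n$ uses is
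\begin{equation}\label{model}
\cN^{(n)}=\sum_{x\in\cX^n}\mu_n(x)\,\cN_{x_1}\otimes\cdots\otimes\cN_{x_n}.
\end{equation}
Neither party is told the noise sequence. The case in which the receiver learns it is included, since $\cN_x$ may write $x$ into its output. We put $L=\log\max\{|A|,|B|,2\}$.

Let $h$ be the entropy rate of the process and let
\[
\gamma(n)=\frac{H(\mu_n)}{n}-h .
\]
This quantity decreases to zero. The process is a \emph{Kolmogorov process}, or K-process, if its past tail $\sigma$-field is trivial. By reverse martingale convergence, this is equivalent to
\begin{equation}\label{K}
\lim_{g\to\infty} I\big(X_1,\dots,X_t\,;\,(X_i)_{i\le -g}\big)=0\qquad\text{for every } t .
\end{equation}
A K-process is mixing, so every power of the shift is ergodic. \emph{Until Section \ref{sec-erasure}, the noise is assumed to be a K-process.}

\subsection{Replacing the noise}

Let $w$ divide $W$. We call a law on $\cX^W$ \emph{$(w,\eta)$-regular} if the average of its marginals on the $W/w$ consecutive blocks of length $w$ is within distance $\eta$ of $\mu_w$. Mixtures of regular laws are regular.

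\begin{lemma}[Replacement]\label{lem-replace}
For every $\delta>0$ there are $w\in\mathbb N$ and $\eta>0$ with the following property. Let $W$ be any multiple of $w$. Consider any state of $XX'A^WZ$, where $X$ and $X'$ are classical registers with values in $\cX^W$ and $Z$ is arbitrary. Suppose that the laws of $X$ and $X'$ are $(w,\eta)$-regular and that
\begin{equation}\label{hyp}
H(X|X'A^WZ)\ge(h-\eta)W,\qquad H(X'|XA^WZ)\ge(h-\eta)W .
\end{equation}
Let $B_i$ be the result of applying $\cN_{X_i}$ to $A_i$, and let $B'_i$ be the result of applying $\cN_{X'_i}$ instead. Then
\[
\big|H(B^W|Z)-H(B'^W|Z)\big|\le\delta W .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app-lemmas}.
\end{proof}

For a channel $\cM$, let $Q^{(1)}(\cM)$ be the maximum of $I(R\rangle B)$ over pure inputs. Let $C^{(1)}(\cM)$ be the maximum of $I(R;B)$ over inputs with $R$ classical. Write $Q_\reg(\cM)=\lim_N Q^{(1)}(\cM^{\otimes N})/N$, and define $C_\reg(\cM)$ likewise.

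\begin{lemma}\label{lem-limit}
The limits
\begin{equation}\label{QC}
Q=\lim_{n\to\infty}\frac{Q^{(1)}(\cN^{(n)})}{n},\qquad C=\lim_{n\to\infty}\frac{C^{(1)}(\cN^{(n)})}{n}
\end{equation}
exist. If $\delta,w$ are as in Lemma \ref{lem-replace} and $w$ divides $W$, then $Q_\reg(\cN^{(W)})/W$ is within $2\delta$ of $Q$, and $C_\reg(\cN^{(W)})/W$ is within $2\delta$ of $C$.
\end{lemma}
\begin{proof}
Let $n=NW$. Take $X\sim\mu_n$ and $X'\sim\mu_W^{\otimes N}$, independent of each other and of the input. The hypotheses of Lemma \ref{lem-replace} hold at length $n$, both for trivial $Z$ and for $Z=R$. Hence, for every input, replacing $\cN^{(n)}$ by $(\cN^{(W)})^{\otimes N}$ changes $I(R;B^n)$ and $I(R\rangle B^n)$ by at most $2\delta n$.

The numerators in \eqref{QC} are nondecreasing in $n$, because the last use can be ignored. The upper and lower limits of $Q^{(1)}(\cN^{(n)})/n$ are therefore both within $2\delta$ of $Q_\reg(\cN^{(W)})/W$, and the same holds for $C$. Since $\delta$ is arbitrary, the limits exist.
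\end{proof}

\subsection{R\'enyi quantities}

Let $0<s\le1/2$ and $\alpha=1/(1-s)$. The sandwiched R\'enyi divergence \cite{mdsft,wwy} is
\[
D_\alpha(\rho\|\sigma)=\frac1s\log\big\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\big\|_\alpha ,
\]
and it satisfies the data processing inequality \cite{beigi}. With the infima taken over states, define
\[
I_\alpha(R\rangle B)_\rho=\inf_{\sigma^B}D_\alpha(\rho^{RB}\|\one\otimes\sigma^B),\qquad
I_\alpha(R;B)_\rho=\inf_{\sigma^B}D_\alpha(\rho^{RB}\|\rho^R\otimes\sigma^B).
\]
These are the two derived quantities of Ref.\ \cite{sw} for this divergence. Let $Q_\alpha(\cM)$ and $C_\alpha(\cM)$ be defined like $Q_\reg(\cM)$ and $C_\reg(\cM)$, with $I_\alpha$ in place of $I$. The memoryless result that we use is Theorem 4 of Cheng and Tomamichel \cite{ct}: for every finite-dimensional channel $\cM$,
\begin{equation}\label{CT}
\lim_{\alpha\downarrow1}Q_\alpha(\cM)=Q_\reg(\cM),\qquad \lim_{\alpha\downarrow1}C_\alpha(\cM)=C_\reg(\cM).
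\end{equation}

We need two known bounds. The first is the Arimoto-type converse \cite{sw,wwy} and the second is a dimension bound \cite{lwd}.

\begin{lemma}\label{lem-basic}
(a) If $0\le T^{RB}\le\one$ and $\mathrm{Tr}_R\,T\le\kappa\one$, then $\tr T\rho\le\exp\{s[\log\kappa+I_\alpha(R\rangle B)_\rho]\}$.

(b) $I_\alpha(R\rangle BO)_\rho\le I_\alpha(R\rangle B)_\rho+2\log|O|$.
\end{lemma}

The next lemma says that the gain in R\'enyi coherent information from a small additional system is close to an ordinary conditional mutual information. The error does not depend on the dimensions of the other systems.

\begin{lemma}[Approximate chain rule]\label{lem-chain}
For every $d\in\mathbb N$ and $\eps>0$ there is $s_0>0$ such that the following holds for $s<s_0$. For every state $\rho^{RB}$ there is an operator $\Gamma$ on $RB$, with $\tr\Gamma\rho^{RB}\Gamma^\dagger=1$, such that every extension $\rho^{RBY}$ with $|Y|=d$ satisfies
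\[
\big|I_\alpha(R\rangle BY)_\rho-I_\alpha(R\rangle B)_\rho-I(R;Y|B)_{\Gamma\rho\Gamma^\dagger}\big|\le\eps .
\]
\end{lemma}

For the direct parts we use typical projectors.

\begin{lemma}\label{lem-typ}
Fix $r$ and an input $\psi^{R_0A^r}$, and let $\omega=\cN^{(r)}(\psi)$. Let $\rho=\cN^{(Nr)}(\psi^{\otimes N})$, with reference $R=R_0^N$. There are projectors $\Pi_R$, $\Pi_B$ and $\Pi_{RB}$ on the reference, the output and both, whose probabilities in $\rho$ tend to $1$ as $N\to\infty$, such that
\begin{align*}
\|\Pi_R\,\rho^R\,\Pi_R\|_\infty&\le e^{-N[H(R_0)_\omega-o(1)]},\\
\|\Pi_B\,\rho^{B^{Nr}}\Pi_B\|_\infty&\le e^{-N[H(B^r)_\omega-r\gamma(r)-o(1)]},\\
\tr\Pi_{RB}&\le e^{N[H(R_0B^r)_\omega+o(1)]}.
\end{align*}
\end{lemma}

Lemmas \ref{lem-basic}--\ref{lem-typ} are proved in Appendix \ref{app-lemmas}.

\subsection{A converse for both tasks}

\begin{theorem}\label{thm-main}
Let the noise be a K-process, let $\delta>0$, and let $w$ be as in Lemma \ref{lem-replace}. There are a multiple $W$ of $w$, a number $s_0>0$ and a sequence $p_N\to0$ with the following property. Let $s<s_0$ and $n=NW$. For every input $\psi^{RA^n}$ and every operator $0\le T^{RB^n}\le\one$ with $\mathrm{Tr}_R\,T\le\kappa\one$,
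\begin{equation}\label{main}
\tr T\,\cN^{(n)}(\psi)\le p_N+\exp\big\{s\big[\log\kappa+I_\alpha(R\rangle B^n)_{\omega}+5\delta n\big]\big\},
\qquad \omega=(\cN^{(W)})^{\otimes N}(\psi).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Good blocks.} Let $\eta$ be as in Lemma \ref{lem-replace} and put $\beta=\delta/(2L)$. Cut the noise into blocks $X_{(1)},X_{(2)},\dots$ of length $W$. Let $\nu_k$ be the conditional law of $X_{(k)}$ given its past $(X_i)_{i\le(k-1)W}$. Call block $k$ \emph{good} if $\nu_k$ is $(w,\eta)$-regular and $H(\nu_k)\ge(h-\eta)W$, and \emph{bad} otherwise. Whether a block is good is determined by its past.

Let $W\to\infty$ through multiples of $w$. By the ergodic theorem, the empirical law of the consecutive $w$-blocks of $X_{(1)}$ converges in $L^1$ to $\mu_w$, and
\[
-\frac1W\log\nu_1(X_{(1)})=-\frac1W\sum_{i=1}^W\log\Pr\{X_i\,|\,(X_l)_{l<i}\}
\]
converges in $L^1$ to $h$. Taking conditional expectations given the past shows that the probability of a bad block tends to zero. Fix $W$ so that this probability is less than $\beta$ and $2\log2\le\delta W$. Let $p_N$ be the probability that more than $\beta N$ of the first $N$ blocks are bad. The ergodic theorem for the $W$-th power of the shift gives $p_N\to0$.

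\emph{Replacing one block.} Let $Y_k$ be the output space of block $k$ with an extra orthogonal symbol $\perp$. Take $s_0$ from Lemma \ref{lem-chain} with $d=|B|^W+1$ and $\eps=\delta W/2$. For $0\le k\le N$, define a state $\rho_k$ of $RY_1\cdots Y_N$ from $\psi$ as follows. The first $k$ blocks are acted on by the true noise, and the output of each bad block among them is replaced by $\perp$. Each remaining block is sent through an independent copy of $\cN^{(W)}$. Thus $\rho_0=\omega$.

Fix $k\ge1$ and let $\bar Y$ consist of all $Y_i$ with $i\ne k$. The states $\rho_k$ and $\rho_{k-1}$ have the same marginal on $R\bar Y$. Lemma \ref{lem-chain} therefore supplies a single operator $\Gamma$ on $R\bar Y$ for both, and
\begin{equation}\label{step}
I_\alpha(R\rangle Y^N)_{\rho_k}-I_\alpha(R\rangle Y^N)_{\rho_{k-1}}
\le I(R;Y_k|\bar Y)_{\Gamma\rho_k\Gamma^\dagger}-I(R;Y_k|\bar Y)_{\Gamma\rho_{k-1}\Gamma^\dagger}+\delta W .
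\end{equation}

We may apply $\Gamma$ before block $k$ is processed. Let $\varrho$ be the state of $R\bar YA_{(k)}$, conditioned on the past of block $k$, after all the other blocks have been processed. Let the bit $\Theta$ record whether block $k$ is good. After $\Gamma$ is applied, the state of $\Theta X_{(k)}R\bar YA_{(k)}$ is
\[
\EE\big[\,\ket\Theta\bra\Theta\otimes\nu_k\otimes\Gamma\varrho\,\Gamma^\dagger\,\big],
\]
where the expectation is over the past. Adjoin an independent register $X'\sim\mu_W$. Let $B_{(k)}$ and $B'_{(k)}$ be the outputs of block $k$ under $X_{(k)}$ and $X'$ respectively.

Conditioned on ``good'', this state is a mixture of product states in each of which $X_{(k)}$ has a regular law of entropy at least $(h-\eta)W$. So $X_{(k)}$ is regular, and concavity of the conditional entropy gives \eqref{hyp} for both $Z=\bar Y$ and $Z=R\bar Y$. By Lemma \ref{lem-replace},
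\begin{equation}\label{good}
I(R;B_{(k)}|\bar Y,\text{good})\le I(R;B'_{(k)}|\bar Y,\text{good})+2\delta W .
\end{equation}
Let $P$ be the probability of ``good'' in the tilted state. A conditional mutual information with the classical bit $\Theta$ lies in $[0,\log2]$. The chain rule and strong subadditivity thus give
\begin{align*}
I(R;Y_k|\bar Y)_{\Gamma\rho_k\Gamma^\dagger}&\le P\,I(R;B_{(k)}|\bar Y,\text{good})+\log2,\\
I(R;Y_k|\bar Y)_{\Gamma\rho_{k-1}\Gamma^\dagger}&\ge P\,I(R;B'_{(k)}|\bar Y,\text{good})-\log2 .
\end{align*}
(If $P=0$, the conditional terms are absent.) By \eqref{good}, the right side of \eqref{step} is at most $4\delta W$. Summing over $k$,
\begin{equation}\label{sum}
I_\alpha(R\rangle Y^N)_{\rho_N}\le I_\alpha(R\rangle B^n)_\omega+4\delta n .
\end{equation}

\emph{Restoring the bad blocks.} Extend $\rho_N$ by a register $O$ that stores the discarded outputs of the first $\lfloor\beta N\rfloor$ bad blocks, with unused places in a fixed state. Then $2\log|O|\le2\beta nL=\delta n$. A channel on $Y^NO$ locates the symbols $\perp$ and puts the stored outputs back. It reproduces the true output whenever at most $\beta N$ blocks are bad. The resulting state $\hat\rho^{RB^n}$ therefore satisfies
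\[
\tr T\,\cN^{(n)}(\psi)\le p_N+\tr T\hat\rho .
\]
By data processing, Lemma \ref{lem-basic}(b) and \eqref{sum}, $I_\alpha(R\rangle B^n)_{\hat\rho}\le I_\alpha(R\rangle B^n)_\omega+5\delta n$. Lemma \ref{lem-basic}(a) now gives \eqref{main}.
\end{proof}

\section{Classical information over a channel with memory}\label{sec-c}

\subsection{Information processing task}

Alice encodes a uniformly distributed message $m\in\{1,\dots,M\}$ in an arbitrary state $\psi_m^{A^n}$. Bob measures the output with a POVM $\{\Lambda_m\}$. The success probability is
\[
\frac1M\sum_m\tr\Lambda_m\,\cN^{(n)}(\psi_m).
\]
Let $P^*(n,\cR)$ be its supremum over all codes with $M\ge e^{n\cR}$.

\subsection{Capacity and strong converse}

\begin{theorem}\label{thm-c}
Let the channel \eqref{model} be driven by a K-process, and let $C$ be as in \eqref{QC}. Then $P^*(n,\cR)\to0$ for $\cR>C$, and $P^*(n,\cR)\to1$ for $\cR<C$.
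\end{theorem}

\begin{proof}
Let $\cR>C$ and $\delta=(\cR-C)/9$. Take $W$ and $s_0$ from Theorem \ref{thm-main}. By \eqref{CT} and Lemma \ref{lem-limit}, we can fix $s<s_0$ with $C_\alpha(\cN^{(W)})<W(C+3\delta)$.

By adding fewer than $W$ idle uses, we may assume that the code has length $n=NW$ and that $\log M\ge(n-W)\cR$. Apply \eqref{main} with
\[
\psi=\frac1M\sum_m\ket m\bra m^R\otimes\psi_m,\qquad T=\sum_m\ket m\bra m^R\otimes\Lambda_m,\qquad\kappa=1 .
\]
For all large $N$, uniformly over codes,
\[
I_\alpha(R\rangle B^n)_\omega=I_\alpha(R;B^n)_\omega-\log M\le n(C+3\delta)-\log M .
\]
The success probability is therefore at most
\begin{equation}\label{final}
p_N+\exp\{-s(n\delta-W\cR)\},
\end{equation}
which tends to zero.

For the direct part we use the following one-shot bound \cite{hn,wr}. Given a classical-quantum output state $\rho^{RB}$ and an operator $0\le T\le\one$, there is a code with $M$ messages whose error is at most
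\[
2\tr\rho(\one-T)+4M\tr(\rho^R\otimes\rho^B)T .
\]
Apply Lemma \ref{lem-typ} to an optimal ensemble for $\cN^{(r)}$, and take $T=(\Pi_R\otimes\Pi_B)\Pi_{RB}(\Pi_R\otimes\Pi_B)$. The first term tends to zero by the gentle measurement lemma. The trace in the second term is at most $\exp\{-N[C^{(1)}(\cN^{(r)})-r\gamma(r)-o(1)]\}$. Every rate below $C^{(1)}(\cN^{(r)})/r-\gamma(r)$ is thus achievable, with idle uses added when $r$ does not divide the length. Let $r\to\infty$.
\end{proof}

\section{Quantum information over a channel with memory}\label{sec-q}

\subsection{Information processing task}

Alice prepares a state $\psi^{RA^n}$ with $|R|=M$ and sends $A^n$. Bob applies a channel $\mathcal D$ from $B^n$ to a system of dimension $M$. The fidelity of the code is
\[
\mathbb F=\tr\Phi\,\big(\mathcal D\circ\cN^{(n)}\big)(\psi),
\]
where $\Phi$ is a fixed maximally entangled state. This task is entanglement generation. In entanglement transmission, which is the task of Ref.\ \cite{sw}, $\psi$ must be obtained by applying an encoding channel to one half of $\Phi$. For either task, let $\mathbb F^*(n,\cR)$ be the supremum of $\mathbb F$ over codes with $M\ge e^{n\cR}$.

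We use the one-shot coding theorem in the following form. It is the bound of Ref.\ \cite[Proposition 20]{mw}, restated in Ref.\ \cite[Fact 1]{bt}, with the smooth min-entropy written out.

\begin{lemma}[Morgan and Winter \cite{mw}]\label{lem-mw}
Let $\Psi^{RBE}$ be obtained from a pure input by a Stinespring isometry of a channel, and let $0<\eps<1/2$. Suppose that a subnormalized state $\varphi^{RE}$, within purified distance $\eps$ of $\Psi^{RE}$, satisfies $\varphi^{RE}\le\one\otimes\tau^E$. Then the channel has an entanglement transmission code with $\mathbb F\ge1-4\eps^2$ and $M\ge\eps^4/(2\tr\tau)$.
\end{lemma}

\subsection{Capacity and strong converse}

\begin{theorem}\label{thm-q}
Let the channel \eqref{model} be driven by a K-process, and let $Q$ be as in \eqref{QC}. For both entanglement generation and entanglement transmission, $\mathbb F^*(n,\cR)\to0$ for $\cR>Q$, and $\mathbb F^*(n,\cR)\to1$ for $\cR<Q$.
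\end{theorem}

\begin{proof}
It suffices to prove the converse for generation. Since $\mathbb F$ is linear in $\psi$, we may take $\psi$ pure. Let $\delta=(\cR-Q)/9$, take $W$ and $s_0$ from Theorem \ref{thm-main}, and pad the code as before. By \eqref{CT} and Lemma \ref{lem-limit}, fix $s<s_0$ with $Q_\alpha(\cN^{(W)})<W(Q+3\delta)$. The operator $T=\mathcal D^\dagger(\Phi)$ has $\mathrm{Tr}_R\,T=\one/M$. For all large $N$, \eqref{main} with $\kappa=1/M$ bounds $\mathbb F$ by \eqref{final}.

For the direct part, apply Lemma \ref{lem-typ} to an optimal pure input for $\cN^{(r)}$. Let $\Psi$ be the purification of the output given by a Stinespring isometry of $\cN^{(Nr)}$, with environment $E$. The marginals on $E$ and on $RB^{Nr}$ have the same nonzero spectrum. Hence there is a projector $\Pi_E$ with $\tr\Pi_E\le\tr\Pi_{RB}$ whose probability tends to $1$.

The vector $\ket\varphi=(\Pi_B\otimes\Pi_E)\ket\Psi$ is at purified distance $o(1)$ from $\Psi$. Its marginal on the output is at most $\Pi_B\rho^{B^{Nr}}\Pi_B$, and so
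\[
\varphi^{RE}\le\|\Pi_B\,\rho^{B^{Nr}}\Pi_B\|_\infty\;\one\otimes\Pi_E .
\]
By Lemma \ref{lem-mw}, every rate below $Q^{(1)}(\cN^{(r)})/r-\gamma(r)$ is achievable for transmission. Let $r\to\infty$.
\end{proof}

\subsection{Failure of the strong converse for an erasure channel with mixing noise}\label{sec-erasure}

We now drop the assumption \eqref{K}. Let $\cX=\{0,1\}$. Let $\cN_1$ deliver a qubit intact, and let $\cN_0$ replace it by an orthogonal erasure symbol. A stationary process is \emph{mixing of all orders} if, for all $k$ and $t$, its joint law on $k$ intervals of length $t$ tends to $\mu_t^{\otimes k}$ as the smallest gap between the intervals tends to infinity.

\begin{theorem}\label{thm-e}
There is a stationary binary process, mixing of all orders and with erasure probability $1/2$, whose qubit erasure channel has the following properties.

(a) Every code of every length satisfies $\mathbb F\le\frac12+\frac1{2M}$. In particular, the quantum capacity is zero.

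(b) Along a sequence of lengths $n_j\to\infty$ there are entanglement transmission codes with $M\ge2^{n_j/20}$ and $\mathbb F\ge\frac14-o(1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app-e}.
\end{proof}

The same channel does obey the strong converse for classical messages. If $k$ qubits survive, the success probability is at most $2^k/M$, and $k/n\to1/2$ by ergodicity. Random binary codes achieve every rate below half a bit per use.

For quantum information, the number of surviving qubits is not all that matters. The codes in (b) respond to an algebraic structure in the erasure pattern, which no bounded number of distant intervals reveals. Lemma \ref{lem-replace} shows that a K-process cannot carry a structure of this kind.

\appendix

\section{Proof of Lemmas}\label{app-lemmas}

\subsection{Proof of Lemma \ref{lem-replace}}

The hypotheses are symmetric in $X$ and $X'$, so it suffices to bound $H(B^W|Z)-H(B'^W|Z)$ from above. A set of positions used as a subscript denotes the systems at those positions. In each entropy below, at most one of $A_i$, $B_i$, $B'_i$ occurs for any given $i$, so the state is well defined.

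\emph{Step 1: the scales.} Put $\eps=\delta/(16L+3)$. Choose integers $q\ge1/\eps$ and $J\ge q/\eps^2$. Choose $w_0\ge1/\eps$ with $q\gamma(w_0)\le\eps$. Given $w_{j-1}$, use \eqref{K} to choose $g_j$ with
\begin{equation}\label{gj}
I\big(X_1,\dots,X_{w_{j-1}}\,;\,(X_i)_{i\le-(g_j-1)w_{j-1}}\big)\le\eps^2 ,
\end{equation}
where $X$ here denotes the stationary process. Then choose a multiple $m_j$ of $qg_j$ so large that $w_j=m_jw_{j-1}$ satisfies
\begin{equation}\label{wj}
g_j\,w_{j-1}\,\gamma(w_j)\le\eps^2 .
\end{equation}
Set $w=w_J$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $W$, $Z$ and the state.

Cut $\{1,\dots,W\}$ into consecutive intervals of length $w_j$, called $j$-blocks. Order the $J$-blocks from left to right. Inside each $j$-block, $1\le j\le J$, order its $(j-1)$-blocks uniformly at random, independently for different blocks and levels. This defines a lexicographic order at every level, and ``before'' and ``after'' refer to it. For a $j$-block $I$ put
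\[
Z_I=\big(Z,\ B'_{\text{before }I},\ B_{\text{after }I}\big).
\]
Replacing the $j$-blocks one at a time gives, for every $j$ and every realization of the order,
\begin{equation}\label{tele}
H(B^W|Z)-H(B'^W|Z)=\sum_I\big[H(B_I|Z_I)-H(B'_I|Z_I)\big].
\end{equation}

\emph{Step 2: a nearly additive scale.} Let $a$ be a uniformly random $0$-block, and let $I_j$ be the $j$-block containing it. Define the random variables
\[
G_j=\frac1{w_0}H\big(B'_a\,\big|\,Z,\ B'_{\text{before }a},\ B_{\text{after }I_j}\big),\qquad 1\le j\le J .
\]
By strong subadditivity, $-L\le G_1\le\dots\le G_J\le L$.

Let $E_j$ be the event that $I_{j-1}$ is among the first $m_j/q$ sub-blocks of $I_j$. For each fixed order, the events $E_1,\dots,E_J$ are independent and have probability $1/q$. So the variables $\xi_j=q\,1_{E_j}-1$ are independent and centred, with variance less than $q$. Summation by parts and Doob's inequality give
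\[
\EE\sum_{j=1}^JG_j\xi_j\le3L\;\EE\max_{k\le J}\Big|\sum_{j\le k}\xi_j\Big|\le6L\sqrt{qJ}.
\]
Hence there is a level $j$ with
\begin{equation}\label{level}
\EE[G_j|E_j]-\EE G_j=\EE\,G_j\xi_j\le6L\eps .
\end{equation}
Fix this $j$, and write $t=w_{j-1}$, $m=m_j$, $g=g_j$ and $k=m/q$.

Choose a $j$-block $I$ uniformly at random. Let $V$ consist of $Z_I$ together with a classical record of $I$ and of the order of the $j$-blocks. From now on, entropies refer to the resulting single state of $X_IX'_IA_IV$, with $I$ identified with $\{1,\dots,w_j\}$. Let $b_1,\dots,b_m$ be the sub-blocks of $I$ in their random order, which is independent of this state. Put $P_l=b_1\cup\dots\cup b_{l-1}$. By the chain rule, \eqref{level} reads
\begin{equation}\label{additive}
\frac{\EE\,H(B'_{P_{k+1}}|V)}{kt}\le\frac{H(B'_I|V)}{w_j}+6L\eps .
\end{equation}
By \eqref{tele}, it remains to prove that $H(B_I|V)-H(B'_I|V)\le\delta w_j$.

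\emph{Step 3: a sub-block of noise is almost independent of $A_IV$.} For a fixed $I$ and a fixed order, $A_IZ_I$ is the image of $X_{\text{after }I}X'A^WZ$ under a channel. Data processing, the chain rule and \eqref{hyp} give
\begin{equation}\label{ent}
H(X_I|A_IV)\ge\frac{w_j}{W}\,H(X|X'A^WZ)\ge(h-\eta)w_j .
\end{equation}
The same bound holds for $X'_I$, using $X'_{\text{before }I}XA^WZ$. By regularity, the laws of $X_I$ and $X'_I$ are within $\eta$ of $\mu_{w_j}$. It follows that
\begin{align}
I(X_I;A_IV)&\le w_j\gamma(w_j)+o(1),\label{mi}\\
\Delta:=\sum_bH(X'_b)-H(X'_I|A_IV)&\le w_j\gamma(t)+o(1),\label{Delta}
\end{align}
where $b$ runs over the sub-blocks of $I$.

Split the sub-blocks into $g$ classes according to their left-to-right position modulo $g$. For one class $F$, subadditivity gives
\[
\sum_{b\in F}I(X_b;A_IV)\le\Big[\sum_{b\in F}H(X_b)-H(X_F)\Big]+I(X_I;A_IV).
\]
By the chain rule and \eqref{gj}, the bracket is at most $(m/g)\eps^2+o(1)$. Summing over the classes and using \eqref{mi} and \eqref{wj},
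\[
\frac1m\sum_bI(X_b;A_IV)\le\eps^2+g\,t\,\gamma(w_j)+o(1)\le2\eps^2+o(1).
\]
By Pinsker's inequality, the state of $X_bA_IV$ is, on average over $b$, within distance $\eps+o(1)$ of the product of $\mu_t$ and the state of $A_IV$. The same argument applies to $X'_bA_IV$, with the same product state.

Define
\[
\phi_l=\EE\,H(B_{b_l}|A_{P_l}V),\qquad \phi'_l=\EE\,H(B'_{b_l}|A_{P_l}V).
\]
The two states here are the images of $X_{b_l}A_IV$ and $X'_{b_l}A_IV$ under the same channel, and $b_l$ is uniformly distributed. By \eqref{afw} and $t\ge1/\eps$,
\begin{equation}\label{phi}
\phi_l\le\phi'_l+4tL\eps+2\log2+o(1)\le\phi'_l+6tL\eps+o(1).
\end{equation}

\emph{Step 4: comparison.} Let $l\le k$. Discarding $B_{P_l}$ lowers $H(B_I|V)$ by at most $(l-1)tL$. Conditioning on $A_{P_l}$ then lowers it by at most a further $2(l-1)tL$. Subadditivity gives
\[
H(B_I|V)\le\sum_{b\not\subset P_l}H(B_b|A_{P_l}V)+3(l-1)tL .
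\]
The expectation of the sum is $(m-l+1)\phi_l$, and $\phi_l\ge-tL$. Averaging over $l\le k$, we obtain
\begin{equation}\label{upper}
\frac{H(B_I|V)}{w_j}\le\frac1{kt}\sum_{l\le k}\phi_l+\frac{4L}{q}.
\end{equation}

In the other direction, write $b=b_l$ and $P=P_l$. Since $B'_P$ is the image of $A_PX'_P$, and $B'_b$ is the image of $A_bX'_b$,
\begin{align*}
H(B'_b|A_PV)-H(B'_b|B'_PV)&\le I(B'_b;X'_P|A_PV)\\
&\le I(A_b;X'_P|A_PV)+I(X'_b;X'_P|A_bA_PV)\\
&\le I(A_b;X'_I|A_PV)+\big[H(X'_b)-H(X'_b|X'_PA_IV)\big].
\end{align*}
Both terms in the last line are nonnegative. Summed over all $l\le m$, they equal $I(A_I;X'_I|V)$ and $\Delta$ respectively. Moreover, $I(A_I;X'_I|V)\le I(X'_I;A_IV)\le\Delta$. Therefore
\begin{equation}\label{lower}
\sum_{l\le k}\phi'_l\le\EE\,H(B'_{P_{k+1}}|V)+2\Delta .
\end{equation}
By \eqref{Delta}, $2\Delta/(kt)\le2q\gamma(t)+o(1)\le2\eps+o(1)$. Combining \eqref{upper}, \eqref{phi}, \eqref{lower} and \eqref{additive},
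\[
\frac{H(B_I|V)-H(B'_I|V)}{w_j}\le(16L+2)\eps+o(1).
\]
This is at most $\delta$ when $\eta$ is small enough. \qed

\subsection{Proof of Lemma \ref{lem-basic}}

Write $S(\rho\|\sigma)=\tr(\sigma^{-s/2}\rho\,\sigma^{-s/2})^\alpha=e^{(\alpha-1)D_\alpha(\rho\|\sigma)}$.

For (a), we have $\tr T(\one\otimes\sigma)\le\kappa$ for every state $\sigma$. Data processing under the measurement $\{T,\one-T\}$ gives $S(\rho\|\one\otimes\sigma)\ge(\tr T\rho)^\alpha\kappa^{1-\alpha}$, which is the claim.

For (b), $\rho^{RB}\otimes\pi^O$ is the average of the conjugates of $\rho^{RBO}$ by the $|O|^2$ Weyl operators on $O$. The function $K\mapsto\tr K^\alpha$ is superadditive on positive operators. Hence
\[
S(\rho^{RB}\|\one\otimes\sigma)=S(\rho^{RB}\otimes\pi\|\one\otimes\sigma\otimes\pi)\ge|O|^{2-2\alpha}\,S(\rho^{RBO}\|\one\otimes\sigma\otimes\pi).
\]
Take logarithms and minimize over $\sigma$. \qed

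\subsection{Proof of Lemma \ref{lem-chain}}

Restrict $B$ to the support of $\rho^B$, which changes none of the quantities. Let $c=\exp\{sI_\alpha(R\rangle B)_\rho\}$. By Ref.\ \cite[Lemma 5]{ht} (see also Ref.\ \cite[Fact 3]{ct}), the minimizing state $\sigma^B$ is invertible and is the $B$-marginal of the state
\[
\theta^{RB}=\big(c^{-1}\sigma^{-s/2}\rho^{RB}\sigma^{-s/2}\big)^\alpha .
\]
Set $\Gamma=c^{-1/2}\theta^{s/2}\sigma^{-s/2}$, so that $\Gamma\rho^{RB}\Gamma^\dagger=\theta$. For an extension $\rho^{RBY}$, let $\zeta=\Gamma\rho^{RBY}\Gamma^\dagger$ and $\tau=\zeta^{BY}$. Then $\zeta^{RB}=\theta$ and $\zeta^B=\sigma$. With powers taken on supports,
\begin{equation}\label{factor}
\rho^{RBY}=c\,xx^\dagger,\qquad x=\sigma^{s/2}\theta^{-s/2}\zeta^{1/2}.
\end{equation}

\emph{Regularization.} Replace $\rho^{RBY}$ by $(1-s^2)\rho^{RBY}+s^2\rho^{RB}\otimes\pi$. This leaves $\Gamma$ unchanged. It does not increase $I_\alpha(R\rangle BY)$, by data processing. It decreases it by at most $-s^{-1}\log(1-s^2)$, because the new state dominates $1-s^2$ times the old one. It moves $\zeta$ by at most $s^2$ in distance. By \eqref{afw}, the change in $I(R;Y|B)_\zeta=H(Y|B)_\zeta-H(Y|RB)_\zeta$ therefore tends to zero with $s$, uniformly for fixed $d$. So we may assume that
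\begin{equation}\label{comparable}
e^{-\lambda}\,\theta\otimes\one\le\zeta\le e^{\lambda}\,\theta\otimes\one,\qquad
e^{-\lambda}\,\sigma\otimes\one\le\tau\le e^{\lambda}\,\sigma\otimes\one,\qquad\lambda=\log(d/s^2).
\end{equation}
The upper bounds here hold for any extension by a system of dimension $d$. Take $s$ so small that $\lambda\ge2$ and $s\lambda\le1$.

\emph{Expansion.} Consider the entire function
\[
G(z)=(\tau^{-z}\sigma^{z})(\theta^{-z}\zeta^{z}),
\]
where the second factor is extended by the identity off the common support of $\zeta$ and $\theta\otimes\one$. By \eqref{comparable} and the L\"owner--Heinz inequality, each factor has operator norm at most $e^{\lambda|\mathrm{Re}\,z|}$ for $|\mathrm{Re}\,z|\le1/2$. Thus $\|G(z)\|_\infty\le e^2$ for $|z|\le1/\lambda$. Also $G(0)=\one$ and
\[
\tr\zeta\,G'(0)=\tr\zeta\,(\log\zeta-\log\theta-\log\tau+\log\sigma)=I(R;Y|B)_\zeta .
\]
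Write $G=G(s/2)$. Cauchy's estimates give, with absolute implied constants,
\begin{equation}\label{cauchy}
\|G-\one\|_\infty=O(s\lambda),\qquad u:=\tr\zeta(G-\one)=\frac s2\,I(R;Y|B)_\zeta+O(s^2\lambda^2).
\end{equation}

Let $p=2\alpha\le4$ and let $p'$ be its conjugate exponent, so that $1/p=(1-s)/2$ and $1/p'=(1+s)/2$. Then $x=\tau^{s/2}G\zeta^{1/p}$, and \eqref{factor} gives
\begin{equation}\label{ratio}
\exp\big\{s[I_\alpha(R\rangle BY)_\rho-I_\alpha(R\rangle B)_\rho]\big\}=\inf_{\omega}\|\omega^{-s/2}x\|_p^2 ,
\end{equation}
where $\omega$ ranges over invertible states of $BY$.

\emph{Upper bound.} Take $\omega=\tau$. Put $K=\zeta^{1/p}$ and $D=(G-\one)K$. For $p\ge2$ we have the smoothness inequality \cite{bcl}
\[
\|K+D\|_p^2+\|K-D\|_p^2\le2\|K\|_p^2+2(p-1)\|D\|_p^2 .
\]
Here $\|K\|_p=1$ and $\|D\|_p\le\|G-\one\|_\infty$. By H\"older's inequality, $\|K-D\|_p\ge|\tr\zeta^{1/p'}(K-D)|=|1-u|$. Hence \eqref{ratio} is at most $1+2\,\mathrm{Re}\,u+O(s^2\lambda^2)$.

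\emph{Lower bound.} For any $\omega$, let $F(z)=\omega^{z/2}\tau^{-z/2}\zeta^{(1+z)/2}$. On the line $\mathrm{Re}\,z=0$ we have $\|F(z)\|_2=1$. On the line $\mathrm{Re}\,z=1$, using $\zeta^{BY}=\tau$,
\[
\|F(z)\|_1\le\|\omega^{z/2}\tau^{-z/2}\zeta^{1/2}\|_2\,\|\zeta^{z/2}\|_2=(\tr\omega)^{1/2}=1 .
\]
The three-lines theorem for Schatten norms \cite{beigi} gives $\|F(s)\|_{p'}\le1$. Therefore
\[
\|\omega^{-s/2}x\|_p\ge\big|\tr F(s)^\dagger\omega^{-s/2}x\big|=|\tr\zeta G|=|1+u| ,
\]
and \eqref{ratio} is at least $1+2\,\mathrm{Re}\,u$.

By \eqref{cauchy}, \eqref{ratio} equals $1+sI(R;Y|B)_\zeta+O(s^2\lambda^2)$, where $0\le I(R;Y|B)_\zeta\le2\lambda$. Taking logarithms and dividing by $s$ leaves an error $O(s\lambda^2)$. This tends to zero with $s$ for fixed $d$. \qed

\subsection{Proof of Lemma \ref{lem-typ}}

The states $\rho$ are the finite marginals of a shift-invariant state on a chain whose sites are copies of $R_0B^r$. The expectation of a product of two local observables with disjoint supports is the expectation of a product of two local functions of the noise. Since the noise is mixing, this state and its restrictions to the two subchains are mixing, and hence ergodic.

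For an ergodic state with mean entropy $\bar H$, the quantum Shannon--McMillan theorem \cite{bkss} provides projectors $\Pi$ on $N$ sites with $\tr\rho\Pi\to1$, $\tr\Pi\le e^{N[\bar H+o(1)]}$ and $\|\Pi\rho\Pi\|_\infty\le e^{-N[\bar H-o(1)]}$.

The reference chain is a product and has mean entropy $H(R_0)_\omega$. The full chain has mean entropy at most $H(R_0B^r)_\omega$, by subadditivity. For the output chain, data processing of the relative entropy $D$ gives
\[
NH(B^r)_\omega-H(B^{Nr})_\rho=D\big(\rho^{B^{Nr}}\big\|(\omega^{B^r})^{\otimes N}\big)\le D(\mu_{Nr}\|\mu_r^{\otimes N})\le Nr\gamma(r).
\]
Its mean entropy is therefore at least $H(B^r)_\omega-r\gamma(r)$. \qed

\section{Proof of Theorem \ref{thm-e}}\label{app-e}

\subsection{An auxiliary process}

Put $L_0=1$ and, for $j\ge1$,
\[
m_j=j^3,\qquad D_j=2j^4,\qquad \ell_j=2^jL_{j-1},\qquad L_j=\ell_jD_j^{m_j+1}.
\]
Let $U^{(0)}$ be an i.i.d.\ binary process with $\Pr\{U^{(0)}_i=1\}=1/4$. We obtain $U^{(j)}$ from $U^{(j-1)}$ as follows.

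Cut $\mathbb Z$ into \emph{frames} of length $L_j$, with a uniformly random offset. Cut each frame into \emph{slots} of length $\ell_j$. Number the slots of a frame from left to right, starting at zero, and write their numbers in base $D_j$ with digits $c_0,\dots,c_{m_j}$, least significant first. A \emph{word} is a sample of $\ell_j$ consecutive symbols of $U^{(j-1)}$. The frames are filled independently, each in one of two ways chosen by a fair coin.
\begin{itemize}
\item In a \emph{free} frame, every slot receives an independent word.
\item In a \emph{tied} frame, choose independent uniformly random functions $f_i:\{0,\dots,D_j-1\}\to\mathbb F_2^{\,j}$, and give each slot the colour $\sum_if_i(c_i)$. Draw one independent word for each colour and copy it into all slots of that colour.
\end{itemize}
The colouring is a universal hash function \cite{cw}: two distinct slots of a tied frame have the same colour with probability $2^{-j}$. Each $U^{(j)}$ is stationary, and each of its symbols equals $1$ with probability $1/4$.

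An interval of length $n$ lies inside one slot except with probability at most $n/\ell_j$. So the laws of $U^{(j)}$ and $U^{(j-1)}$ on that interval are within distance $n/\ell_j$. The processes therefore converge in law to a stationary process $U$. On an interval of length at most $L_j$, the laws of $U$ and $U^{(j)}$ are within distance $\sum_{i>j}2^{-i}=2^{-j}$.

We check that $U$ is mixing of all orders. Fix $t$ and $j_0\ge1$, and let $\lambda$ be the law of $t$ consecutive symbols of $U$. We claim that for every $j\ge j_0$ and every $k$, the law of $U^{(j)}$ on any $k$ intervals of length $t$ with gaps at least $L_{j_0}$ is within distance $k^2\eps_j$ of $\lambda^{\otimes k}$, where
\[
\eps_{j_0}=2\sum_{i\ge j_0}\frac t{\ell_i},\qquad \eps_j=\eps_{j-1}+\frac t{\ell_j}+2^{-j}.
\]

For $j=j_0$, the intervals meet different frames. Unless one of them crosses a slot boundary, they carry independent samples of $U^{(j_0-1)}$. The claim follows in this case.

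For $j>j_0$, condition on the offset, the coins and the colours. Except with probability $kt/\ell_j+k^22^{-j}$, each interval lies in one slot, and no two distinct occupied slots are copies of each other. The intervals then fall into independent groups, one for each occupied slot, and each group has its law under $U^{(j-1)}$. The squares of the group sizes sum to at most $k^2$, so the claim follows by induction.

Since $\ell_i\ge2^i$, we have $\sup_j\eps_j\le(3t+1)2^{1-j_0}$. Letting $j\to\infty$ and then $j_0\to\infty$ proves that $U$ is mixing of all orders.

\subsection{The erasure process and part (a)}

Let $V$ be an independent copy of $U$. At each position toss an independent fair coin, and set
\[
X_i=\begin{cases}U_i&\text{on heads},\\ 1-V_i&\text{on tails}.\end{cases}
\]
This is a symbol-by-symbol function of three independent processes that are mixing of all orders, so it is mixing of all orders. Exchanging $U$ with $V$ and heads with tails shows that $1-X$ has the same law as $X$. In particular, the erasure probability is $1/2$.

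Give the erased qubits to a second receiver, with erasure symbols in the other positions. By the symmetry just noted, both receivers see the channel $\cN^{(n)}$. If both apply the decoder of a given code, with outputs $S_1$ and $S_2$, then
\[
2\mathbb F\le\|\Phi^{RS_1}+\Phi^{RS_2}\|_\infty=1+\frac1M .
\]
This proves (a).

\subsection{The codes and part (b)}

Fix a large $j$, drop the subscript from $m_j$, $D_j$ and $\ell_j$, and let $n=\ell D^m=L_j/D$. Asymptotic notation refers to $j\to\infty$. Number the uses $0,\dots,n-1$. At a cost of $2^{1-j}$ in probability, we may replace $U$ and $V$ by $U^{(j)}$ and $V^{(j)}$.

Since $D$ is even, the uses are partitioned into \emph{cubes}
\[
\Big\{z+\ell\sum_{i<m}e_iD^i\ :\ e\in\{0,1\}^m\Big\},
\]
where $z$ runs over the positions for which all base-$D$ digits of $\lfloor z/\ell\rfloor$ are even. We identify each cube with $\mathbb F_2^m$.

On each cube, place the Reed--Muller code $\mathrm{RM}(d,m)$ of polynomials of degree at most $d$. Choose $d=d_j$ so that its rate tends to $1/3$. Since $j=o(\sqrt m)$, the central limit theorem shows that this is possible and that the rate of $\mathrm{RM}(d,m-j)$ also tends to $1/3$. Let $\cC\subset\mathbb F_2^n$ be the direct sum of these codes.

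For a set of positions $P$, let $r(P)$ be the dimension of the restriction of $\cC$ to $P$. This function is additive over the cubes. For a pattern $x\in\{0,1\}^n$, let $S(x)$ be the set of surviving positions and $S^c(x)$ its complement. We shall show that the set
\[
\cG=\big\{x:\ r(S(x))-r(S^c(x))\ge0.051\,n\big\}
\]
has probability at least $1/4-o(1)$.

Condition on the event that all $n$ uses lie in one tied frame of $U^{(j)}$ and in one free frame of $V^{(j)}$. Its probability is at least $(1-1/D)^2/4$. Consider one cube. Its points lie in distinct slots, so the symbols of $V^{(j)}$ on it are i.i.d.

Let $c_i$ be the digits of the slot of $U^{(j)}$ that contains $z$. Except with probability $O(m/D)=o(1)$, none of $c_0,\dots,c_{m-1}$ equals $D-1$. There are then no carries. The point $e$ lies in the slot with digits $c_i+e_i$ for $i<m$, at a place within the slot that does not depend on $e$. Its colour is a constant plus
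\[
\sum_{i<m}e_i\,\big[f_i(c_i)+f_i(c_i+1)\big].
\]
This is a uniformly random linear map $\mathbb F_2^m\to\mathbb F_2^{\,j}$, which is onto except with probability at most $2^{j-m}$. In that case the cube splits into $2^j$ affine subspaces of dimension $m-j$. The process $U^{(j)}$ is constant on each of them, with independent values on different ones. Given these values, the qubits of the cube survive independently, with probability $3/8$ where $U^{(j)}=0$ and $7/8$ where $U^{(j)}=1$.

The surviving set thus contains, under a suitable coupling, an i.i.d.\ random set of density $3/8>1/3$. We now use the theorem of Kudekar et al.\ \cite{rm}: Reed--Muller codes of growing length whose rates converge to a limit in $(0,1)$ have vanishing block erasure probability on every binary erasure channel whose capacity exceeds that limit. With probability $1-o(1)$, the surviving part of the cube therefore has the full rank $(1/3+o(1))2^m$.

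For the erased part we use two simple bounds. The subspaces with $U^{(j)}=1$ contribute at most the number of their erased points. Each subspace with $U^{(j)}=0$ contributes at most $\dim\mathrm{RM}(d,m-j)$. By the law of large numbers, the rank of the erased part is, with probability $1-o(1)$, at most
\[
\Big(\frac14\cdot\frac18+\frac34\cdot\frac13+o(1)\Big)2^m=\Big(\frac9{32}+o(1)\Big)2^m .
\]

The difference of the two ranks, divided by $2^m$, always lies in $[-1,1]$. We have shown that it is at least $1/3-9/32-o(1)=5/96-o(1)$ with conditional probability $1-o(1)$, uniformly over the cubes. By Markov's inequality, the same holds for its average over the cubes. Since $5/96>0.051$, we conclude that $\mu_n(\cG)\ge1/4-o(1)$.

Finally, consider the erasure channel whose pattern has the law $\mu_n$ conditioned on $\cG$. Its Stinespring environment $E$ receives the pattern and the erased qubits. Use the input $|\cC|^{-1/2}\sum_{y\in\cC}\ket y^R\ket y^{A^n}$, whose marginal on any set $P$ is uniform on $2^{r(P)}$ strings.

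Given the pattern $x$, the joint state is pure, and the marginal on the surviving qubits has operator norm $2^{-r(S(x))}$. The state of $R$ and the erased qubits is therefore at most $2^{-r(S(x))}\,\one\otimes\Pi_x$, where $\Pi_x$ is a projector of rank $2^{r(S^c(x))}$. Averaging over $x\in\cG$ gives $\Psi^{RE}\le\one\otimes\tau$ with $\tr\tau\le2^{-0.051n}$.

Lemma \ref{lem-mw}, with $\eps=1/n$, yields a transmission code for the conditioned channel with fidelity $1-o(1)$ and
\[
M\ge\frac{2^{0.051n}}{2n^4}\ge2^{n/20}.
\]
The fidelity is linear in the law of the pattern. On the original channel, the same code therefore has fidelity at least $\mu_n(\cG)(1-o(1))\ge1/4-o(1)$. This proves (b). \qed

\end{document}
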